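# The Sample Complexity Exponent of Sparse Q-Learning with Sparsemax Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many samples sparse Q-learning needs when its own sparsemax policy is its only source of exploration. Such a learner can discard a good action forever. We first show that it still reaches any accuracy $\varepsilon$, at any fixed regularization coefficient, if a $d$-dimensional action space is discretized finely enough. No coverage or mixing assumption is needed. We then prove a lower bound for every nonincreasing Robbins–Monro learning rate. For discount factors $\gamma\ge1/2$ the bounds meet, and the best possible exponent of $1/\varepsilon$ is exactly $d+\sqrt{8/(1-\gamma)}$. It is attained by a learning rate asymptotic to $1/(n\sqrt{2(1-\gamma)})$. The usual linear and rescaled linear rates have exponents of order $1/(1-\gamma)$, and polynomial rates have no finite exponent. Greedy exploration lowers the optimal exponent by exactly one.

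## I. Introduction

Sparse Markov decision processes (MDPs) were introduced by Lee, Choi, and Oh [1]. Their optimal policies are sparsemax distributions [2], which give zero probability to actions whose values fall below a threshold. The authors of [1] derive a Q-learning rule for this model, use the sparsemax policy for exploration, and report good results on continuous control tasks discretized into thousands of actions.

The convergence argument for that rule is the classical one [3]. It accepts any Robbins–Monro learning rate, but it needs every action to be tried infinitely often. Sparsemax exploration does not provide this: an unlucky action drops below the threshold, and its estimate may never be corrected. We therefore ask whether the update rule and the exploration rule work together, and which learning rate should be used when they do.

The effect of the learning rate is well understood when coverage is assumed. The rate $1/n$ can need $\varepsilon^{-1/(1-\gamma)}$ samples [4], [5], whereas polynomial and rescaled linear rates have exponents independent of $\gamma$ [5], [6]. Guarantees for learners that collect their own data typically use an additional device. Examples are bonuses [7], [8], [9], randomized learning rates [10], ensembles [11], or initial values that grow with the required accuracy [12]. For classical Q-learning, Singh et al. [13] recently obtained regret close to $T^{9/10}$ by mixing in uniform exploration.

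The closest work on learning without such devices concerns bandits. Bayati et al. [14] observed that a greedy learner succeeds if one of many good arms is never badly underestimated. Jedor et al. [15] used this idea to obtain regret $\tilde O(T^{4/5})$ on a discretized interval. These papers use sample means, so they involve neither a choice of learning rate nor bootstrapping.

In this paper, we show that these two features are in conflict, and we compute the cost. With a learning rate close to $c/n$, $c\ge1$, a good action survives with probability about $\varepsilon^{2c-1}$, so a large $c$ requires a fine grid. On the other hand, each grid point needs about $\varepsilon^{-1/(c(1-\gamma))}$ updates to forget its initial value, so a small $c$ requires many updates. The best balance gives the exponent $d+\sqrt{8/(1-\gamma)}$, and no other nonincreasing Robbins–Monro rate improves it.

We borrow the surviving-arm argument from [14]. The exponent $2c-1$ corresponds to the persistence exponent of weighted random walks [16], [17]. We need it uniformly over noise distributions in one direction and for arbitrary learning rates in the other, and we prove both forms. To handle bootstrapping, we replace the $\ell^1$ error recursion of [7], [8], which does not close for the relevant values of $c$, by an $\ell^p$ recursion based on Hardy's inequality.

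## II. Background

### A. Markov Decision Processes with Discretized Actions

We consider MDPs with at most $S$ states, action space $[0,1]^d$ with $d\ge1$, and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. Taking action $a$ at state $s$ produces a random reward $r\in[0,1]$ and a random successor $s'$. The successor may be a terminal symbol $\bot$ of value zero, in which case a new episode starts from an initial distribution.

Let $Q^*$ and $V^*$ be the optimal values of the unregularized MDP over the whole action space. Fix $L\ge1$. As in Q-learning on metric spaces [9], we assume that each $Q^*(s,\cdot)$ is $L$-Lipschitz in the maximum norm $\|\cdot\|$. We denote this class of MDPs by $\mathcal M$.

The learner uses the grid $\{1/g,2/g,\dots,1\}^d$, which has $N=g^d$ actions. Its regret is

$$
R_T=\mathbb E\sum_{t=1}^T\big(V^*(s_t)-Q^*(s_t,a_t)\big).
$$

In the absence of termination, this differs by at most $H$ from the expected $\gamma$-regret of [8].

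### B. Sparse Q-Learning with Sparsemax Exploration

For $z\in\mathbb R^N$ and a regularization coefficient $\alpha>0$, the threshold $\tau(z)$ and the sparsemax distribution $\pi(z)$ are defined by

$$
\sum_a(z_a-\tau(z))^+=\alpha,\qquad \pi_a(z)=\frac{(z_a-\tau(z))^+}{\alpha}. \tag{1}
$$

The distribution $\pi(z)$ attains the maximum, over probability vectors $\mu$, in

$$
F(z)=\max_\mu\Big\{\langle\mu,z\rangle-\frac\alpha2\Big(\|\mu\|_2^2-\frac1N\Big)\Big\}.
$$

In the notation of [1], $F(z)=\alpha\,\mathrm{spmax}(z/\alpha)-\alpha\frac{N-1}{2N}$. When $\bot$ is viewed as an absorbing state with zero reward, this normalization shifts all action values by one constant and changes no policy. We also allow $\alpha=0$. Then $\tau(z)=F(z)=\max_a z_a$, and $\pi(z)$ is uniform over the maximizers.

**Algorithm 1** (tabular sparse Q-learning). Set $Q_1\equiv H$. At step $t$, let $V_t(s)=F(Q_t(s,\cdot))$ and $V_t(\bot)=0$.

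1. Draw $a_t\sim\pi(Q_t(s_t,\cdot))$ and observe $(r_t,s'_t)$.
2. If this is the $n$th play of $(s_t,a_t)$, update only that entry:

$$
Q_{t+1}(s_t,a_t)=(1-\eta_n)Q_t(s_t,a_t)+\eta_n\big(r_t+\gamma V_t(s'_t)\big).
$$

We call a learning rate $\eta$ *admissible* if it is nonincreasing, takes values in $(0,1]$, and satisfies $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\infty$.

## III. Sample Complexity of Sparse Q-Learning

### A. Notations and Properties

We write $\tau_t(s)=\tau(Q_t(s,\cdot))$ and

$$
\iota=\mathbf 1_{\{\alpha>0\}},\qquad \Lambda_n=\sum_{i\le n}\eta_i,\qquad c(\eta)=\limsup_{n\to\infty}\frac{\Lambda_n}{\log n}.
$$

We call $c(\eta)$ the *index* of the learning rate. For $c\ge1$, the rate

$$
\eta_n=\frac{c}{n+c-1} \tag{2}
$$

is admissible and has index $c$.

The letter $C$ denotes positive constants that may change from line to line. They may depend on $d,L,\gamma,\alpha,\eta$ and on auxiliary exponents. They do not depend on $S$, $N$, $T$, the accuracy, or the MDP.

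We use four properties that follow from the definitions.

- **(P1)** $\tau$ and $F$ are monotone and commute with adding a constant to all coordinates. Hence they are 1-Lipschitz in the maximum norm.
- **(P2)** If $\pi_a(z)>0$, then $z_a\ge\tau(z)$. If $z_a\le z_b$, then $\pi_a(z)\le\pi_b(z)$.
- **(P3)** If $m\ge1$ coordinates of $z$ are at least $y$, then $\tau(z)\ge y-\alpha/m$.
- **(P4)** $\max\{\tau(z),\min_a z_a\}\le F(z)\le\langle\pi(z),z\rangle$.

For the bound $\tau\le F$, note that $\langle\pi,z\rangle=\tau+\alpha\|\pi\|_2^2$. By (P4), all entries of $Q_t$ and $V_t$ stay in $[0,H]$.

### B. The Optimal Exponent

Fix $\alpha$ and $\eta$. Let $T_\eta(\varepsilon)$ be the least $T_0\ge1$ for which some grid satisfies

$$
R_T\le\varepsilon T\quad\text{for all }T\ge T_0\text{ and all MDPs in }\mathcal M,
$$

with $T_\eta(\varepsilon)=\infty$ if there is none. This is the time needed to reach and keep accuracy $\varepsilon$ on the best grid. Its exponent is

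$$
\kappa(\eta)=\limsup_{\varepsilon\to0}\frac{\log T_\eta(\varepsilon)}{\log(1/\varepsilon)}.
$$

**Theorem 1.** Every admissible learning rate of index $c$ satisfies

$$
\kappa(\eta)\ \ge\ d+\iota+(2c-1)^++\frac Hc, \tag{3}
$$

where the right side is infinite for $c\in\{0,\infty\}$. Equality holds for the rate (2) whenever $1\le c\le H/2$. In particular, for $\gamma\ge1/2$,

$$
\min_{\eta\text{ admissible}}\kappa(\eta)=
\begin{cases}
d+\sqrt{8/(1-\gamma)}, & \alpha>0,\\[2pt]
d-1+\sqrt{8/(1-\gamma)}, & \alpha=0,
\end{cases}
$$

and every minimizer has index $\sqrt{H/2}$.

The proof, given in Appendix A-E, combines the results of the next two sections. Table I lists some consequences.

**Table I.** Exponents for $\alpha>0$ and $\gamma\ge1/2$.

| Learning rate | $\kappa(\eta)$ |
|---|---|
| $1/n$ | $d+2+H$ |
| (2) with $c=\sqrt{H/2}$ | $d+\sqrt{8H}$ |
| $1/(1+(1-\gamma)n)$ | at least $d+1+2H$ |
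| $n^{-\omega}$ with $1/2<\omega<1$ | $\infty$ |

Softmax exploration at a fixed temperature $\alpha$ has no finite exponent for any learning rate. To see this, take one state in which action $a$ terminates with reward $1-a_1$. Every action has probability at least $e^{-H/\alpha}/N$ at every step, so $R_T\ge e^{-H/\alpha}T/2$ on every grid.

## IV. Performance Error Bounds for Sparse Q-Learning

In this section, $\eta$ is the rate (2) with $c\ge1$. We fix exponents

$$
\nu>2c-1,\qquad p>\max\{2,H/c\}.
$$

For a sequence $y_1,y_2,\dots$, define the running averages $\bar y_n=(1-\eta_n)\bar y_{n-1}+\eta_ny_n$. Since $\eta_1=1$, they do not depend on $\bar y_0$.

We first bound the probability that noise never pushes an estimate far down.

**Lemma 1.** Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero and $|\xi_i|\le1$. For all $x\in(0,1]$,

$$
\mathbb P\big(\bar\xi_n\ge-x\text{ for all }n\ge1\big)\ge x^\nu/C,
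$$

where $C$ does not depend on the distribution of $\xi_1$.

A fine grid has many nearly optimal actions. Those that survive in the sense of Lemma 1 keep the threshold high.

**Lemma 2.** There is a random variable $D\ge0$ such that $\tau_t(s)\ge V^*(s)-D$ for all $t$ and $s$, and

$$
\mathbb ED\le C\Big(\frac{\log(2S)}N\Big)^{1/(d+\iota+\nu)}.
$$

A poor action can then be selected only if it is overestimated. The next lemma bounds the overestimates over the entire run.

**Lemma 3.** Let $O_t=(Q_t(s_t,a_t)-Q^*(s_t,a_t))^+$. Then $\mathbb E\sum_{t=1}^\infty O_t^p\le CSN$.

**Theorem 2.** For every MDP in $\mathcal M$, every grid, and every $T$,

$$
\frac{R_T}{T}\le C\Big(\frac{\log(2S)}N\Big)^{1/(d+\iota+\nu)}+C\Big(\frac{SN}T\Big)^{1/p}.
$$

The proofs are in Appendices A-A and A-B.

## V. Lower Bounds for Arbitrary Learning Rates

In this section, $\eta$ is any admissible rate and $\theta\in(0,1)$ is fixed. Both hard instances have one state.

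### A. Loss of Good Actions

The following lemma is a converse to Lemma 1.

**Lemma 4.** Let $k\ge1$, and let $\xi_i\in\{-1,1\}$ be i.i.d. with mean in $[0,8/\sqrt k]$. Let $X_0\le4H$ and $X_n=(1-\eta_n)X_{n-1}+\eta_n\xi_n$. Then

$$
\mathbb P(X_n\ge0\text{ for all }n\le k)\le C\big(\sqrt k\,e^{-\Lambda_k}\big)^\theta.
$$

For $h\le1/8$, let $\mathbf M_h$ be the following MDP, in which every action terminates.

- If $\|a\|\ge h$, the reward is $1/2$.
- If $\|a\|<h$, the reward is $1/2-h+\xi/4$, where $\xi\in\{-1,1\}$ has mean $4(2h-\|a\|)$.

Here $Q^*(a)=1/2+(h-\|a\|)^+$, so $\mathbf M_h\in\mathcal M$.

**Theorem 3.** Let $k$ be a sufficiently large integer and $h=k^{-1/2}$. If $\limsup_T R_T/T\le h/4$ on $\mathbf M_h$, then

$$
N\ge\frac{\alpha}{2h^2}\qquad\text{and}\qquad N\ge C^{-1}h^{-d-\iota}\max\big\{1,(he^{\Lambda_k})^\theta\big\}.
$$

The proofs are in Appendix A-C. Theorems 2 and 3 also determine the error that remains after unlimited training. Define $e(N)=\sup_{\mathcal M}\limsup_TR_T/T$.

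**Corollary 1.** For the rate (2) with any $c\ge1$,

$$
e(N)=N^{-1/(d+\iota+2c-1)+o(1)}.
$$

For $\eta_n=n^{-\omega}$ with $1/2<\omega<1$, we have $e(N)\ge C^{-1}(\log N)^{-1/(2-2\omega)}$ for large $N$.

### B. Slow Forgetting of Initial Values

For $h\le1-\gamma$, let $\mathbf M'_h$ be the following deterministic MDP.

- If $\|a\|<h$, the action terminates with reward $1-\|a\|$.
- If $\|a\|\ge h$, the action loops back to the state with reward $1-\gamma-h$.

Here $V^*=1$ and $Q^*(a)=1-\min\{\|a\|,h\}$, so $\mathbf M'_h\in\mathcal M$. The looping actions sustain each other's overestimates until most of them have been played many times.

**Theorem 4.** Let $h$ be sufficiently small and $N\ge\alpha/(2h^2)$. Let $n$ satisfy $\Lambda_n\le\theta H\log(1/h)$. Then $R_T\ge hT/3$ on $\mathbf M'_h$ for all $T\le Nn/4$.

The proof is in Appendix A-D.

## VI. Conclusion

We have shown that sparse Q-learning with sparsemax exploration reaches any accuracy on a sufficiently fine grid, without reducing the regularization. Learning rates that are efficient under assumed coverage discard good actions too quickly here. For $\gamma\ge1/2$, the best rate has index $\sqrt{H/2}$ and exponent $d+\sqrt{8H}$. Thus refining the grid restores consistency, but no admissible rate keeps the exponent bounded as $\gamma\to1$.

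The results concern the tabular algorithm with a learning rate and initial value fixed before $\varepsilon$. The lower bound does not cover rates that are nonmonotone, data dependent, or tuned to $\varepsilon$. For $\gamma<1/2$, Theorems 2–4 and (3) still hold, but they do not determine the optimal exponent.

## Appendix A

For each pair $j=(s,a)$, we draw in advance an i.i.d. sequence of outcomes $(r_{j,i},s'_{j,i})$, independently across pairs. The $i$th play of $j$ reveals the $i$th outcome. This does not change the law of the process.

### A. Survival of Nearly Optimal Actions

For the rate (2), put $A_n=\prod_{i<n}(1+c/i)$ and $w_n=\eta_nA_n$. Then

$$
\bar y_n=\frac1{A_n}\sum_{i\le n}w_iy_i,\qquad \sum_{i\le n}w_i=A_n\le n^c.
$$

The last inequality uses $1+c/i\le(1+1/i)^c$. Since $w_{n+1}/w_n=(n+c-1)/n\ge1$, every weight $w_i/A_n$ is at most $\eta_n\le c/n$. Hence the squared weights also sum to at most $c/n$.

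*Proof of Lemma 1.* By monotonicity in $x$, it suffices to consider $x$ below a constant depending on $c$ and $\nu$. Let

$$
v=\max\{x,\mathbb E\xi_1^2\}\le1,\qquad W_n=A_n(\bar\xi_n+x),\qquad E_n=\{W_1,\dots,W_n\ge0\},
$$

and let $E_\infty=\bigcap_nE_n$.

The increments of $W_n$ are independent with positive mean, and $W_n\mathbf 1_{E_n}\ge W_n\mathbf 1_{E_{n-1}}$. Therefore $\mathbb E[W_n\mathbf 1_{E_n}]$ is nondecreasing in $n$, and

$$
\mathbb E[W_n\mathbf 1_{E_n}]\ge\mathbb E(\xi_1+x)^+\ge\max\{x,\tfrac12\mathbb E|\xi_1|\}\ge v/2. \tag{4}
$$

Write $\nu=2c-1+c\rho$ with $\rho>0$, and put $k=\lceil vx^{-2-\rho}\rceil\le2vx^{-2-\rho}$. Bernstein's inequality gives $\mathbb P(|\bar\xi_n|>x)\le2e^{-nx^2/(3cv)}$. Summing over $n\ge k$,

$$
q:=\mathbb P\big(|\bar\xi_n|>x\text{ for some }n\ge k\big)\le2(1+3cx^{-2})\,e^{-x^{-\rho}/(3c)}.
$$

Outside this event, $E_k$ implies both $E_\infty$ and $W_k\le2xA_k$. In all cases $W_k\le2A_k$. So (4) gives

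$$
v/2\le2A_k\big(x\,\mathbb P(E_\infty)+q\big).
$$

Since $c\ge1$ and $v\le1$, we have $v/A_k\ge2^{-c}v^{1-c}x^{\nu+1}\ge2^{-c}x^{\nu+1}$. Thus

$$
\mathbb P(E_\infty)\ge2^{-c-2}x^\nu-q/x.
$$

The bound on $q$ decays faster than any power of $x$, which completes the proof. ∎

For the next two proofs, define

$$
\xi_{j,i}=\frac{r_{j,i}+\gamma V^*(s'_{j,i})-Q^*(j)}H,\qquad Y_t=V_t(s'_t)-V^*(s'_t).
$$

For each $j$, the variables $\xi_{j,i}$ satisfy the assumptions of Lemma 1. Let $y_{j,i}$ be the value of $Y_t$ at the $i$th play of $j$. If $j$ has been played $n\ge1$ times before step $t$, then

$$
Q_t(j)-Q^*(j)=H\bar\xi_{j,n}+\gamma\bar y_{j,n}. \tag{5}
$$

*Proof of Lemma 2.* Define

$$
\underline Q(j)=Q^*(j)+H\inf_{n\ge1}\bar\xi_{j,n}\in[0,H],\qquad \delta=\max_s\big(V^*(s)-\tau(\underline Q(s,\cdot))\big)^+.
$$

We show by induction on $t$ that $D=H\delta$ has the required property. If it holds before step $t$, then (P4) gives $Y_{t'}\ge-H\delta$ for $t'<t$. By (5), $Q_t\ge\underline Q-\gamma H\delta$. This also holds for unplayed pairs, whose entries equal $H$. By (P1),

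$$
\tau_t(s)\ge V^*(s)-\delta-\gamma H\delta=V^*(s)-H\delta.
$$

It remains to bound $\mathbb E\delta$. Fix $s$ and $x\in[1/g,1]$. At least $\lfloor gx\rfloor^d\ge N(x/2)^d$ grid points lie within distance $x$ of a maximizer of $Q^*(s,\cdot)$. By Lemma 1, each of them independently satisfies

$$
\underline Q(s,a)\ge V^*(s)-(L+H)x \tag{6}
$$

with probability at least $x^\nu/C$. The expected number satisfying (6) is therefore at least $m=Nx^{d+\nu}/C_0$ for a constant $C_0\ge1$. By the Chernoff bound, the number is at least $m/2$ with probability at least $1-e^{-m/8}$. Using (P3) and a union bound,

$$
\mathbb P\big(\delta>(L+H)x+2\alpha/m\big)\le Se^{-m/8}.
$$

For $u\ge1$, choose $x=(C_0u/N)^{1/(d+\iota+\nu)}$. If $x\le1$, then $Nx^d\ge1$, $m=ux^{-\iota}\ge u$, and $2\alpha/m\le2\alpha x$. Hence

$$
\mathbb P\big(\delta>(L+H+2\alpha)x\big)\le Se^{-u/8}.
$$

If $x>1$, the same inequality holds because $\delta\le H+\alpha$. Integrating this tail bound proves the lemma. ∎

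### B. Overestimation and Regret

*Proof of Lemma 3.* We first prove a weighted Hardy inequality, following Elliott's proof of the unweighted case [18]. For every real sequence $y$ and every $k$,

$$
\Big(\sum_{n\le k}(\bar y_n^+)^p\Big)^{1/p}\le\frac{cp}{cp-1}\Big(\sum_{n\le k}(y_n^+)^p\Big)^{1/p}. \tag{7}
$$

Let $\phi(x)=(x^+)^p$. The recursion for $\bar y_n$ reads $(n-1)(\bar y_{n-1}-\bar y_n)=c(\bar y_n-y_n)$. By convexity, $\phi(\bar y_{n-1})\ge\phi(\bar y_n)+\phi'(\bar y_n)(\bar y_{n-1}-\bar y_n)$. Together these give

$$
n\phi(\bar y_n)-(n-1)\phi(\bar y_{n-1})\le(1-cp)\phi(\bar y_n)+cp\,(\bar y_n^+)^{p-1}y_n^+.
$$

The left side has a nonnegative sum over $n\le k$. Hölder's inequality now gives (7).

Fix $T$ and write $\|X\|_p=(\mathbb E\sum_{t\le T}|X_t|^p)^{1/p}$. There are at most $SN$ first plays, and $O_t\le H$ at each of them. Hoeffding's inequality gives $\mathbb E|\bar\xi_{j,n}|^p\le Cn^{-p/2}$, which is summable because $p>2$. Apply (7) to each pair in (5). Minkowski's inequality then yields

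$$
\|O\|_p\le C(SN)^{1/p}+\frac{\gamma cp}{cp-1}\,\|Y^+\|_p. \tag{8}
$$

If $s'_t=\bot$, then $Y_t=0$. Otherwise $s'_t=s_{t+1}$. Suppose that step $t$ is the $n_t$th play of its pair. The update changes one entry by at most $H\eta_{n_t}$. By (P1), (P4), and $Q^*\le V^*$,

$$
Y_t^+\le H\eta_{n_t}+\big(V_{t+1}(s_{t+1})-V^*(s_{t+1})\big)^+\le H\eta_{n_t}+\mathbb E[O_{t+1}\mid Q_{t+1},s_{t+1}].
$$

We have $\sum_t\eta_{n_t}^p\le CSN$ and $O_{T+1}\le H$. By Jensen's inequality,

$$
\|Y^+\|_p\le\|O\|_p+C(SN)^{1/p}.
$$

Finally, $cp>H$ is equivalent to $\gamma cp/(cp-1)<1$. Substituting into (8) and rearranging gives $\|O\|_p\le C(SN)^{1/p}$ for every $T$. ∎

*Proof of Theorem 2.* By (P2) and Lemma 2, $Q_t(s_t,a_t)\ge V^*(s_t)-D$. Hence $V^*(s_t)-Q^*(s_t,a_t)\le D+O_t$. By Hölder's inequality,

$$
R_T\le T\,\mathbb ED+T^{1-1/p}\|O\|_p.
$$

Lemmas 2 and 3 complete the proof. ∎

### C. Loss of Good Actions

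*Proof of Lemma 4.* Suppose first that the signs are fair. We combine optional stopping with a correlation inequality, an approach used for first-passage times in [17].

Choose $n_0\ge1$ with $\eta_{n_0}<1$. The cases $k\le n_0$ are absorbed into $C$. In this proof, we set

$$
A_n=\prod_{n_0<i\le n}(1-\eta_i)^{-1},\qquad w_n=\eta_nA_n,\qquad B_n^2=1+\sum_{n_0<i\le n}w_i^2,
$$

and $W_n=4H+\sum_{n_0<i\le n}w_i\xi_i$. Since $X_{n_0}\le4H$, we have $A_nX_n\le W_n$ for $n\ge n_0$. Let $\zeta$ be the first $n>n_0$ with $W_n<0$, and let $q_n=\mathbb P(\zeta>n)$. It suffices to bound $q_k$.

Khintchine's inequality gives

$$
\mathbb EW_k^+\ge\max\Big\{1,\frac{\sqrt{B_k^2-1}}{2\sqrt3}\Big\}\ge\frac{B_k}4.
$$

Both $W_k^+$ and $\mathbf 1_{\{\zeta>k\}}$ are nondecreasing functions of independent signs, so they are nonnegatively correlated by Harris's inequality. Also $W_\zeta\ge-w_\zeta$. Optional stopping therefore gives

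$$
\frac{B_kq_k}4\le\mathbb E[W_k\mathbf 1_{\{\zeta>k\}}]\le4H+\sum_{n_0<n\le k}w_n(q_{n-1}-q_n). \tag{9}
$$

Since $\eta$ is nonincreasing, $w_{n-1}/w_n\ge1-\eta_n\to1$. Thus $\liminf_nB_n^2/w_n^2\ge m$ for every integer $m$. In other words, $w_n/B_n\to0$.

Fix $\rho\in(0,1/2)$. Then $w_n\le\rho B_n/4+C$ for all $n>n_0$. Summation by parts in (9) gives, for all $k\ge n_0$,

$$
B_kq_k\le G_k:=C+\rho\sum_{n_0<n\le k}(B_n-B_{n-1})q_{n-1}.
$$

It follows that $G_n\le G_{n-1}\big(1+\rho(B_n/B_{n-1}-1)\big)$. Since $B_n/B_{n-1}\to1$, the last factor is at most $(B_n/B_{n-1})^{2\rho}$ for large $n$. Hence $G_k\le CB_k^{2\rho}$.

By the Cauchy–Schwarz inequality,

$$
\sqrt k\,B_k\ge1+\sum_{n_0<i\le k}w_i=A_k\ge e^{\Lambda_k-\Lambda_{n_0}}.
$$

We conclude that $q_k\le CB_k^{2\rho-1}\le C(\sqrt k\,e^{-\Lambda_k})^{1-2\rho}$.

Now let the signs have mean $\mu\in[0,8/\sqrt k]$. Their likelihood ratio with respect to fair signs is $\prod_{i\le k}(1+\mu\xi_i)$. Its moment of order $1/\rho$ is at most $\cosh(\mu/\rho)^k\le e^{32/\rho^2}$. By Hölder's inequality, the required probability is at most $Cq_k^{1-\rho}$. Choosing $\rho$ with $(1-\rho)(1-2\rho)=\theta$ proves the lemma. ∎

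*Proof of Theorem 3.* Call an action *good* if $\|a\|<h$. The grid has at most $Nh^d\le N/2$ good actions. The estimates of all other actions remain at least $1/2$. By (P3),

$$
\tau_t\ge\frac12-\frac{2\alpha}N\quad\text{for all }t. \tag{10}
$$

If a good action is played infinitely often, the Robbins–Monro conditions imply that its estimate converges almost surely to its mean reward, which is at most $1/2+h$. By (1) and (10), the upper limit of its selection probability is at most

$$
\varpi=\begin{cases}h/\alpha+2/N,&\alpha>0,\\ 1,&\alpha=0.\end{cases}
$$

The strong law for bounded martingale differences gives the same bound on its long-run frequency. An action played finitely often has frequency zero.

Let $q$ be any common upper bound on the probability that a given good action is played infinitely often. Each play of an action that is not good costs $h$. By Fatou's lemma,

$$
\liminf_T R_T/T\ge h(1-Nh^dq\varpi).
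$$

The hypothesis therefore implies

$$
Nh^dq\varpi\ge3/4. \tag{11}
$$

First take $q=1$. For $\alpha=0$, this gives $N\ge\frac34h^{-d}$. For $\alpha>0$, it gives $N\ge\frac\alpha2h^{-d-1}$, because $2h^d\le1/4$. In both cases, $N\ge\alpha/(2h^2)$, $2\alpha/N\le h$, and $\varpi\le Ch^\iota$.

By (10) and (P2), an action whose estimate falls below $1/2-h$ is never played again. For a good action, the quantity $X=4(Q(a)-1/2+h)$, indexed by the number of plays, follows the recursion of Lemma 4. Its signs have mean at most $8h=8/\sqrt k$. We may therefore take $q=C(he^{\Lambda_k})^{-\theta}$ in (11), which gives the remaining bound. ∎

### D. Slow Forgetting of Initial Values

*Proof of Theorem 4.* Let $b=1-Hh$ and $x_t(a)=Q_t(a)-b$. The looping reward equals $(1-\gamma)b$. A play of a looping action with step size $\eta$ therefore gives

$$
x_{t+1}(a)=(1-\eta)x_t(a)+\eta\gamma(V_t-b). \tag{12}
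$$

Choose $\rho>0$ so small that $\beta=1-\gamma/(1+\rho)^2$ satisfies $1/\beta>\theta H$. Define the levels

$$
\ell_i=(H-b)(1+\rho)^{-i},\qquad i\ge-1.
$$

Let $I$ be the largest index with $\ell_I\ge Hh/\gamma$. For small $h$, we have $I\ge1$ and $\ell_{I-1}\le Ch$. Put $t_0=1$. For $1\le i\le I$, let $t_i$ be the first time at which $\tau_t-b<\ell_i$.

We first show that $t_I>T$ on every sample path. Suppose that $t_I\le T$. Call an action *exceptional* if $x_{t_i}(a)>\ell_{i-1}$ for some $1\le i\le I$. Such an action exceeds the threshold at time $t_i$ by more than $\rho\ell_i$. By (1), the number of exceptional actions is at most

$$
\sum_{i=1}^I\frac{\alpha}{\rho\ell_i}\le\frac{C\alpha}h\le\frac N4
$$

for small $h$. There are none when $\alpha=0$. At least $N/2$ actions loop, so at least $N/4$ looping actions are not exceptional. One of them, say $a$, is played at most $4T/N\le n$ times before $t_I$.

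For $t_i\le t<t_{i+1}$, (P4) gives $V_t-b\ge\ell_{i+1}=\ell_{i-1}/(1+\rho)^2$. Consider $u=\min\{x_t(a),\ell_{i-1}\}$ during this interval. By (12), a play of $a$ replaces $u$ by a value of at least

$$
(1-\eta)u+\frac{\eta\gamma u}{(1+\rho)^2}=(1-\beta\eta)u.
$$

At time $t_i$ we have $u=x_{t_i}(a)$, since $a$ is not exceptional. Chaining the intervals gives

$$
Ch\ge\ell_{I-1}\ge x_{t_I}(a)\ge(H-1)\prod_{i\le n}(1-\beta\eta_i)\ge C^{-1}e^{-\beta\Lambda_n}\ge C^{-1}h^{\beta\theta H}.
$$

The bound on the product uses $\beta<1$ and $\sum_i\eta_i^2<\infty$. Since $\beta\theta H<1$, this is impossible for small $h$. Hence $t_I>T$.

During the first $T$ steps, every looping target is consequently at least $b+\gamma\ell_I\ge1$, while every terminating target is at most $1$. Match each terminating action $a$ with a distinct looping action $a'$. Let $n_t(\cdot)$ count plays before step $t$, and put $f(m)=1+(H-1)\prod_{i\le m}(1-\eta_i)$. The function $f$ is nonincreasing, and for $t\le T$,

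$$
Q_t(a)\le f(n_t(a)),\qquad Q_t(a')\ge f(n_t(a')).
$$

If $n_t(a)\ge n_t(a')$, then (P2) shows that $a'$ is at least as likely to be selected as $a$. The expected number of plays of $a$ at such steps is thus at most $\mathbb En_{T+1}(a')$.

At the remaining plays of $a$, the count $n_t(a)$ takes distinct values below $n_{T+1}(a')$. There are at most $n_{T+1}(a')$ of these plays. Therefore $\mathbb En_{T+1}(a)\le2\,\mathbb En_{T+1}(a')$.

Summing over the matched pairs shows that the expected number of looping plays is at least $T/3$. Each of them costs $h$. ∎

### E. The Optimal Exponent

*Proof of Theorem 1.* Let $k$ be large, $h=k^{-1/2}$, and $\varepsilon=h/4$. If $T_\eta(\varepsilon)$ is finite, consider a grid attaining it. Theorem 3 applies to this grid, and hence so does Theorem 4. Since $h/3>\varepsilon$, we obtain

$$
T_\eta(\varepsilon)>\frac{Nn}4\ge C^{-1}\,n\,h^{-d-\iota}\max\big\{1,(he^{\Lambda_k})^\theta\big\} \tag{13}
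$$

for every $n\ge1$ with $\Lambda_n\le\theta H\log(1/h)$.

Suppose that the index $c$ is finite, and take real numbers $c_-<c<c_+$. For all large $n$, we have $\Lambda_n\le c_+\log n$. We may thus use $n=\lfloor h^{-\theta H/c_+}\rfloor$ in (13). For infinitely many $k$, we have $\Lambda_k\ge c_-\log k$, and so $he^{\Lambda_k}\ge h^{1-2c_-}$. It follows that

$$
\kappa(\eta)\ge d+\iota+\theta(2c_--1)^++\theta H/c_+.
$$

Letting $\theta\to1$ and $c_\pm\to c$ proves (3), including the case $c=0$. If $c=\infty$, use $n=1$ and let $c_-\to\infty$.

For the rate (2), apply Theorem 2 on a grid with $N$ of order $(C/\varepsilon)^{d+\iota+\nu}\log(2S)$. Then $R_T\le\varepsilon T$ for all $T\ge SN(C/\varepsilon)^p$. Letting $\nu$ and $p$ decrease to their lower limits gives

$$
\kappa(\eta)\le d+\iota+2c-1+\max\{2,H/c\}.
$$

This agrees with (3) when $1\le c\le H/2$.

Finally, $2c+H/c\ge\sqrt{8H}$, with equality only at $c=\sqrt{H/2}$. This value lies in $[1,H/2]$ when $\gamma\ge1/2$. ∎

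*Proof of Corollary 1.* The upper bound follows by letting $T\to\infty$ in Theorem 2 and taking $\nu$ close to $2c-1$.

For the rate (2), $e^{\Lambda_k}\ge k^c/C$. By Theorem 3, $e(N)>h/4$ whenever $h=k^{-1/2}$ is small and

$$
N<C^{-1}h^{-d-\iota-\theta(2c-1)}.
$$

Choose the least such $k$, and take $\theta$ close to $1$.

For $\eta_n=n^{-\omega}$, we have $\Lambda_k\ge k^{1-\omega}$. Take $\theta=1/2$ and $k=\lceil(3\log N)^{1/(1-\omega)}\rceil$. If $e(N)\le h/4$, Theorem 3 would give $N\ge N^{3/2}/C$, which fails for large $N$. Hence $e(N)>k^{-1/2}/4$. ∎
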